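# On Optimal Learning of a Single Weight Vector for Large-scale Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number $K$ of classes is large, it is attractive to describe each couple (example, class) by $d$ joint features and to learn one weight vector for all classes. The classification error of this model does not converge uniformly at any rate free of $K$. We show that the hard-margin SVM trained on a largest separable subset of $m$ examples nevertheless has, with probability $1-\delta$, error at most $L^*+O(\sqrt{L^*\alpha}+\alpha)$, where $L^*$ is the error of the best vector and $\alpha=(d+\ln(1/\delta))/m$. The bound holds for every $K$ and every distribution, has no further logarithmic factor, and matches the lower bounds for arbitrary learners. It appears to be new even for binary halfspaces. We also determine which ranking criteria a single vector can learn with a sample size independent of $K$. For the top-$k$ error, the minimax rate is $\sqrt{d\ln(2k)/m}$.

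## 1 Introduction

Document collections are now indexed by taxonomies with up to millions of categories, most of which contain a handful of documents. A separate weight vector cannot be estimated for each of them. Joshi et al. [15] therefore proposed to represent a document and a class by about ten joint features, and to learn one vector by reducing the task to the binary classification of pairs. Their motivation is that the sample size should then depend on the number of features and not on the number of classes.

Their generalization bound concerns the average fraction of wrong classes that overtake the correct one. The method is evaluated, however, by accuracy and by macro-averaged measures, for which an example counts only if all of its $K-1$ pairs are classified correctly. The difference matters. For some feature maps, a minimizer of the training error can need a number of examples of order $d\ln K$, even without noise [6]. Existing ways around this obstacle lose a logarithmic factor on noisy data, or give up the single vector for a more complex predictor.

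In this paper we show that neither loss is necessary. It is enough to discard as few examples as possible and to run the hard-margin SVM on the pairs of the remaining ones. The resulting vector satisfies

$$L(\hat w)\le L^*+C\left(\sqrt{\frac{L^*\,(d+\ln(1/\delta))}{m}}+\frac{d+\ln(1/\delta)}{m}\right),\tag{1}$$

which is the optimal rate of *binary* classification in dimension $d$. For $K=2$, this extends to noisy data the optimality of the SVM on separable data [1]. On general classes of VC dimension $d$, no learner that returns a member of the class can attain (1) [13].

The proof rests on one observation. A solution computed on a subsample approximates a given vector from one side only: it makes few *new* errors. If the given vector is almost optimal, the subsample solution cannot repair many errors either, and the approximation becomes two-sided. The almost optimal solutions thus have small metric entropy, although the whole model does not.

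Section 2 discusses earlier work. Section 3 gives the learning strategy and proves (1). Section 4 treats the other ranking criteria, with lower bounds.

## 2 Related work

Daniely and Shalev-Shwartz [6] showed that linear classifiers over a joint feature map admit a compression scheme of size $d$. This gives a sample size free of $K$, and an excess error of order $\sqrt{d\ln m/m}$ on noisy data. For general compression schemes that logarithm is unavoidable [11]. It disappears for *stable* schemes [1,12], and the case $L^*=0$ of (1) follows from [1] or from the scenario theory of Campi and Garatti [2]. The rule studied here is not stable, because deleting an example that is not a support vector can change which separable subsample is largest.

The closest result on noisy data is the sampling-and-discarding bound of [3]. When $j$ examples are discarded, it has a complexity term of order $d\ln(2+j/d)$ in place of $d$. For $K=2$, uniform convergence gives $d\ln(1/L^*)$ instead. Both exceed $d$ by an unbounded factor when, for instance, $L^*=\sqrt{d/m}$. Hanneke, Larsen and Zhivotovskiy [13] proved that the factor $\ln(1/L^*)$ is necessary on some binary classes for every proper learner, that is, every learner that returns a member of the class.

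Improper learners have received more attention. They attain the optimal binary rate [13,19]. For multiclass problems they attain, up to logarithmic factors, rates given by the Natarajan and DS dimensions [17,22]. In adversarially robust learning, where an example also imposes many binary constraints, they remove all dependence on the number of constraints [14,21]. These methods do not return one weight vector. Margin and surrogate bounds with a weak dependence on the number of classes or documents [16,23] do apply to one vector, but they do not compare its error with $L^*$.

Several of our tools are classical. Lemma 1 is the counting argument of Clarkson and Shor [5], in the form used by Matoušek [20]. Lemma 2 is the sampling lemma of Gärtner and Welzl [10]. Chaining, and packing bounds obtained by subsampling, go back to Dudley [8]; see [9] for size-sensitive versions. Offset processes are from [18], and optimality has been used to bypass uniform convergence for Lipschitz convex losses in [4]. The new ingredient is Lemma 3, together with its use in Lemma 4.

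## 3 Learning a single weight vector

### 3.1 Framework

Let $\mathcal Y=\{1,\dots,K\}$, and let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ be a joint feature map chosen independently of the training set. Following [15], an example $z=(x,y)$ is transformed into the list

$$T(z)=\big(\Phi(x,y)-\Phi(x,y')\big)_{y'\ne y}.$$

The rank of the correct class under $w\in\mathbb R^d$ is

$$r(w,z)=1+\#\{u\in T(z):\langle w,u\rangle\le0\},$$

so that ties count against the classifier.

The training set $\mathcal S=(z_i)_{i=1}^m$ consists of independent examples, which need not be identically distributed. The generalization and empirical errors of a fixed vector are

$$L(w)=\frac1m\sum_{i=1}^m\mathbb P\big(r(w,z_i)>1\big),\qquad \hat L(w)=\frac1m\sum_{i=1}^m\mathbb 1_{r(w,z_i)>1},$$

and $L^*=\inf_wL(w)$. For i.i.d. examples, $L$ is the usual multiclass error. Throughout, $c,C,C'$ are positive absolute constants that may change from line to line, and the usual measurability conditions are assumed.

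### 3.2 Learning Strategy

The reduction to pairs is unchanged. The pairs of one example are, however, kept or discarded together.

> **Algorithm 1: SVM on a largest separable subsample**
>
> **Input:** training set $\mathcal S$, feature map $\Phi$.
>
> 1. Find any largest set $J\subseteq\{1,\dots,m\}$ for which the system $\langle w,u\rangle\ge1$, for all $i\in J$ and $u\in T(z_i)$, has a solution.
> 2. Return the solution $\hat w$ of minimum Euclidean norm.

By rescaling, $\hat w$ minimizes $\hat L$ over $\mathbb R^d$.

**Theorem 1.** *Let $0<\delta<1$ and $\alpha=(d+\ln(3/\delta))/m$. For every $K$, every $\Phi$ and all distributions of the examples, with probability at least $1-\delta$ the output of Algorithm 1 satisfies both*

$$L(\hat w)\le\hat L(\hat w)+C\Big(\sqrt{\hat L(\hat w)\,\alpha}+\alpha\Big)\qquad\text{and}\qquad L(\hat w)\le L^*+C\big(\sqrt{L^*\alpha}+\alpha\big).$$

The dependence on $d$, $m$ and $L^*$ is optimal among all learners. For $K=2$, $\Phi(x,1)=x$ and $\Phi(x,2)=0$, the model shatters the $d$ basis vectors. For $m\ge d\ge2$, the lower bounds of [7, Chapter 14] then give a worst-case expected excess error of at least $cd/m$ when $L^*=0$, and of at least $c\sqrt{L^*d/m}$ when $Cd/m\le L^*\le1/4$.

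We prove Theorem 1 in a more general form, which Section 4 will need. A *bundle* is a finite list of closed convex subsets of $\mathbb R^d$, called constraints, with a tolerance $\kappa\in\{0,\dots,k-1\}$. A point *fails* on the bundle if it lies outside more than $\kappa$ of the constraints. Algorithm 1 corresponds to $k=1$ and to the constraints $\{w:\langle w,u\rangle\ge1\}$, $u\in T(z)$.

For a finite family $P$ of closed convex sets with a common point, let $\operatorname{opt}(P)$ be the unique common point of minimum norm, with $\operatorname{opt}(\emptyset)=0$. Two facts will be used.

- **(F1)** If $I\subseteq P$ and $\operatorname{opt}(I)$ lies in every set of $P$, then $\operatorname{opt}(P)=\operatorname{opt}(I)$.
- **(F2)** There is a *basis* $I\subseteq P$ with $|I|\le d$ and $\operatorname{opt}(I)=\operatorname{opt}(P)$.

The first is immediate, as is the second when $\operatorname{opt}(P)=0$. Otherwise, add to $P$ the open ball of radius $\|\operatorname{opt}(P)\|$ around the origin. The enlarged family has empty intersection, so by Helly's theorem the same is true of some subfamily of at most $d+1$ sets. This subfamily contains the ball, and its other members form a basis.

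A *candidate* of a sample $R$ of bundles is a point $\operatorname{opt}(P)$, where $P$ takes from each bundle of $R$ either no constraint or all but at most $\kappa$ of them. A candidate of a subsample is a candidate of the whole sample.

Given any $w$, let $P$ consist of the constraints satisfied by $w$ in the bundles of $R$ on which $w$ does not fail, and write $b(w,R)=\operatorname{opt}(P)$. This is a candidate of $R$, and within $R$ it fails only where $w$ does. In particular, some candidate attains the minimum number of failures over $\mathbb R^d$.

### 3.3 Counting and Packing Candidates

**Lemma 1.** *A sample of $n$ bundles has at most $(e^2k(1+n/d))^d$ candidates. If $k=1$, then for every real $j\ge0$ at most $(e(1+j/d))^d$ candidates fail on at most $j$ bundles.*

*Proof.* Consider any finite family of closed convex sets. We first count the points $b=\operatorname{opt}(P)$, with $P$ a subfamily, that lie outside at most $j$ sets of the family.

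Keep each set independently with probability $p=d/(d+j)$. With probability at least

$$p^d(1-p)^j\ge\big(e(1+j/d)\big)^{-d},$$

a fixed basis of $b$ is kept and no set that excludes $b$ is kept. By (F1), the optimum of the kept family is then $b$. These events are disjoint for distinct points $b$, so there are at most $(e(1+j/d))^d$ such points. Replacing each bundle by the intersection of its constraints gives the claim for $k=1$.

In general, a basis of a candidate is drawn from at most $d$ bundles, and the candidate violates at most $d(k-1)$ constraints of those bundles. The count above gives at most $(ek)^d$ candidates for each choice of bundles. The number of choices is at most $\binom{n+d}{d}\le(e(1+n/d))^d$. ∎

**Lemma 2.** *Let $(A_i)_{i\in J}$ be finitely many closed convex sets with a common point. Let $R$ contain each index independently with probability $p>0$. Then the expected number of $i\in J$ with $\operatorname{opt}(R)\notin A_i$ is at most $d/p$.*

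*Proof.* Let $q_i$ be the probability that $\operatorname{opt}(R\setminus\{i\})\notin A_i$. This event is independent of whether $i\in R$, so the expectation in question is $(1-p)\sum_iq_i$. If the event occurs and $i\in R$, then (F1) shows that $i$ belongs to every basis of $R$. Hence $p\sum_iq_i\le d$ by (F2). ∎

Now fix a sample $U$ of $n$ bundles. Let $E(w)\subseteq\{1,\dots,n\}$ be the set of bundles on which $w$ fails, and put

$$j_*=\min_{w\in\mathbb R^d}|E(w)|,\qquad \mathcal E_j=\{E(b):\ b\text{ a candidate of }U,\ |E(b)|\le j\}.$$

The distance between two sets is the size of their symmetric difference. A family is *$\rho$-separated* if all its pairwise distances exceed $\rho$.

**Lemma 3.** *Let $j\ge j_*$. Let $V\ge j$ if $k=1$, and $V\ge n$ if $k\ge2$. If $\rho>0$ and $\rho\ge4(j-j_*)$, then every $\rho$-separated family $\mathcal P\subseteq\mathcal E_j$ satisfies*

$$|\mathcal P|\le2\big(e^2k(1+128V/\rho)\big)^d.$$

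*Proof.* Put $p=32d/\rho$. If $p\ge1$, then $V/d\le32V/\rho$ and Lemma 1 suffices. Otherwise, let $R$ contain each bundle of $U$ independently with probability $p$. For each $E\in\mathcal P$, fix $w$ with $E=E(w)$ and set $b_E=b(w,R)$.

For $i\notin E$, let $A_i$ be the intersection of the constraints of bundle $i$ that $w$ satisfies. These sets have the common point $w$, no point of $A_i$ fails on bundle $i$, and $b_E=\operatorname{opt}(A_i:i\in R\setminus E)$. By Lemma 2 and Markov's inequality, with probability at least $3/4$,

$$|E(b_E)\setminus E|\le4d/p=\rho/8.\tag{2}$$

Since $|E(b_E)|\ge j_*$, inequality (2) implies

$$|E\,\triangle\,E(b_E)|=|E|-|E(b_E)|+2\,|E(b_E)\setminus E|\le j-j_*+\frac\rho4\le\frac\rho2.\tag{3}$$

By Markov's inequality again, with probability at least $3/4$,

$$|R\cap E|\le4pV\ \text{ if }k=1,\qquad |R|\le4pV\ \text{ if }k\ge2.\tag{4}$$

Thus, for some $R$, at least half of the members of $\mathcal P$ satisfy both (2) and (4). By (3) and separation, their points $b_E$ are distinct. These points are candidates of $R$, and when $k=1$ each fails on at most $4pV$ bundles of $R$. Lemma 1, applied to $R$, bounds their number by $(e^2k(1+4pV/d))^d$. Finally, $4pV/d=128V/\rho$. ∎

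Lemma 3 gives no information below the scale $j-j_*$. The next lemma shows that these small scales cost only a fraction of $j-j_*$, beyond the target rate.

Suppose that $U$ consists of $m$ pairs of bundles, so that $n=2m$. Independently for each pair, give the sign $+1$ to a uniformly chosen member and $-1$ to the other. Let $\sigma(E)$ be the sum of the signs in $E$.

**Lemma 4.** *Let $t\ge1$ and $a=d\ln(ek)+t$. Let $V_*=j_*$ if $k=1$ and $V_*=n$ otherwise, and put $Q=\sqrt{V_*a}+a$. With probability at least $1-e^{-t}$, every candidate $b$ of $U$ satisfies*

$$|\sigma(E(b))|\le\tfrac13\big(|E(b)|-j_*\big)+CQ.\tag{5}$$

*Proof.* If $E$ and $E'$ are at distance at most $\rho$, then $\sigma(E)-\sigma(E')$ is a Rademacher sum whose squared coefficients add up to at most $2\rho$. Hoeffding's inequality gives

$$\mathbb P\big(|\sigma(E)-\sigma(E')|>2\sqrt{\rho x}\big)\le2e^{-x}.\tag{6}$$

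Fix an integer $\nu\ge0$, and put

$$\Delta=2^\nu Q,\qquad V=V_*+\Delta,\qquad \mathcal F=\mathcal E_{j_*+\Delta}.$$

Members of $\mathcal F$ have size at most $V$, and $Va\le2^{\nu+1}Q^2$. Let $\rho_l=2^{2-l}V$, and let $q\ge0$ be the last index with $\rho_q\ge4\Delta$, so that $\rho_q<8\Delta$. For $0\le l\le q$, choose a maximal $\rho_l$-separated family $\mathcal N_l\subseteq\mathcal F$. Lemmas 3 and 1, with $\ln(1+u)\le\sqrt u$, give

$$\ln|\mathcal N_l|\le C(l+1)a,\qquad\ln|\mathcal F|\le2a+\sqrt{Va}.$$

Link each member of $\mathcal F$ to a nearest member of $\mathcal N_q$. These links have length at most $8\Delta$. Link each member of $\mathcal N_l$ to a nearest member of $\mathcal N_{l-1}$, or to the empty set if $l=0$. These links have length at most $2\rho_l$. Apply (6) to the two kinds of links with, respectively,

$$x=\ln|\mathcal F|+t+\nu+3,\qquad x_l=\ln|\mathcal N_l|+t+\nu+l+3.$$

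The total failure probability, over all links and all $\nu$, is at most

$$2e^{-t-3}\sum_{\nu\ge0}e^{-\nu}\Big(1+\sum_{l\ge0}e^{-l}\Big)<e^{-t}.$$

Outside this event, every $E\in\mathcal F$ satisfies

$$\begin{aligned}|\sigma(E)|&\le2\sqrt{8\Delta x}+\sum_{l=0}^q2\sqrt{2\rho_lx_l}\\&\le\frac\Delta{12}+96x+C\sqrt{(\nu+1)Va}\\&\le\frac\Delta{12}+C(\nu+1)2^{\nu/2}Q\ \le\ \frac\Delta6+C'Q.\end{aligned}$$

The last step holds because $C(\nu+1)2^{\nu/2}-2^\nu/12$ is bounded above. Given a candidate $b$, take the least $\nu$ with $|E(b)|-j_*\le2^\nu Q$. Then $\Delta\le Q+2(|E(b)|-j_*)$, and (5) follows. ∎

### 3.4 Generalization Bound

For $m$ independent random bundles, let $F(w)$ be the average probability that $w$ fails, and $\hat F(w)$ the observed fraction of failures. Write $F_*=\inf_wF(w)$ and $\hat F_*=\min_w\hat F(w)$.

**Theorem 2.** *Let $\mathcal S$ be a sample of $m$ independent bundles in $\mathbb R^d$ with tolerances less than $k$, and let $\alpha=(d\ln(ek)+\ln(3/\delta))/m$. Put $\psi(v)=\sqrt{v\alpha}+\alpha$ if $k=1$, and $\psi(v)=\sqrt\alpha+\alpha$ otherwise. With probability at least $1-\delta$, every candidate $b$ of $\mathcal S$ satisfies*

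$$F(b)\le\hat F_*+3\big(\hat F(b)-\hat F_*\big)+C\,\psi(\hat F_*),\tag{7}$$

$$F(b)\le F_*+3\big(\hat F(b)-\hat F_*\big)+C\,\psi(F_*).\tag{8}$$

*Proof.* Let $t=\ln(3/\delta)$, so that $a=m\alpha$. Draw an independent copy $\mathcal S'$ of $\mathcal S$, and let $U=(\mathcal S,\mathcal S')$. Denote by $f(w)$ and $f'(w)$ the numbers of failures on $\mathcal S$ and on $\mathcal S'$, and put $f_*=m\hat F_*$.

Exchanging corresponding bundles of the two samples preserves their joint law, the candidates of $U$, and $j_*$. Lemma 4 therefore shows that, with probability at least $1-e^{-t}$, all candidates $b$ of $U$ satisfy

$$|f'(b)-f(b)|\le\tfrac13\big(f(b)+f'(b)-j_*\big)+CQ.\tag{9}$$

Apply (9) to a candidate $b_*$ that attains $j_*$. This gives $f_*\le f(b_*)\le j_*/2+CQ$. Rearranging (9) then yields, for every candidate,

$$f'(b)\le2f(b)-\frac{j_*}2+CQ\le f_*+2\big(f(b)-f_*\big)+C'Q.\tag{10}$$

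We claim that $Q\le Cm\,\psi(\hat F_*)$. For $k\ge2$ this follows from the definition of $Q$. For $k=1$, apply (10) to a candidate of $\mathcal S$ that attains $f_*$, and use $j_*\le f(b)+f'(b)$. We obtain

$$j_*\le2f_*+C\big(\sqrt{j_*a}+a\big).$$

Hence $j_*\le4f_*+C'a$, which proves the claim.

It remains to remove the second sample. Among the finitely many candidates of $\mathcal S$, let $b$ maximize $F(b)-3\hat F(b)$. It suffices to prove (7) for this $b$, which depends on $\mathcal S$ only. Given $\mathcal S$, the count $f'(b)$ is a sum of independent Bernoulli variables with mean $mF(b)$. By Chernoff's bound, with probability at least $1-e^{-t}$,

$$mF(b)\le f'(b)+\sqrt{2tf'(b)}+2t.$$

Substituting (10), and using $2\sqrt{t(f(b)-f_*)}\le f(b)-f_*+t$, gives (7).

Finally, fix $w$ with $F(w)\le F_*+1/m$. By Bernstein's inequality, with probability at least $1-e^{-t}$,

$$\hat F_*\le\hat F(w)\le F_*+C\big(\sqrt{F_*\alpha}+\alpha\big).$$

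Then $\psi(\hat F_*)\le C\psi(F_*)$, and (8) follows from (7). The three exceptional events have total probability at most $\delta$. ∎

*Proof of Theorem 1.* Take $k=1$ and the constraints $\langle w,u\rangle\ge1$. For every $w$,

$$F(w)\ge L(w),\qquad\lim_{\lambda\to\infty}F(\lambda w)=L(w),\tag{11}$$

and the same holds for the empirical quantities. Hence $F_*=L^*$. The output $\hat w$ is a candidate with $\hat F(\hat w)=\hat F_*=\hat L(\hat w)$, so (7) and (8) give the two bounds. ∎

### 3.5 Rare Classes and Computation

Suppose that $\mathcal S$ contains one independent example from each class. Then $m=K$, and $1-L(w)$ is the macro-averaged recall. By Theorem 1, at fixed confidence, one example per class gives the best macro-averaged recall up to $O(\sqrt{L^*d/K}+d/K)$. The guarantee thus improves as classes are added. The class descriptions that enter $\Phi$ must come from other data, since $\Phi$ is assumed independent of $\mathcal S$.

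By (F2), Algorithm 1 can be run by solving the SVM on every set of at most $d$ examples and keeping a solution with the fewest failures. For fixed $d$, this takes time polynomial in $m$ and $K$. When $d$ varies, minimizing the training error is NP-hard already for $K=2$. Theorem 2 also covers heuristics: discarding $\eta m$ more examples than necessary adds at most $3\eta$ to the bound.

Some penalty for suboptimal discarding is needed in Theorem 2. Place $m$ points on a circle. Let each bundle be a single constraint, equal with probability $1/2$ to a uniformly chosen one of these points, and otherwise to the convex hull of a uniformly random subset of them. With high probability a constant fraction of the points are candidates, and their memberships in the hulls are independent fair coins. One of them therefore has $F-\hat F$ of order $\sqrt{\ln m/m}$. The logarithm disappears only near the optimum.

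## 4 Other ranking criteria

Let $\varphi:\{1,2,\dots\}\to[0,1]$ be nondecreasing with $\varphi(1)=0$. For i.i.d. examples, put

$$L_\varphi(w)=\mathbb E\,\varphi(r(w,z)),\qquad L_\varphi^*=\inf_wL_\varphi(w).$$

The scaling argument (11) applies unchanged to bundles made of any sublist of $T(z)$, with any tolerance.

### 4.1 Criteria That Inherit the Optimal Bound

**Corollary 1.** *For each of the following losses, Algorithm 1 applied to suitable random sublists of the $T(z_i)$ returns a vector that satisfies (1) for $L_\varphi$, with probability at least $1-\delta$:*

- *the ranking loss $(r-1)/(K-1)$ of [15], for $r\le K$;*
- *the reciprocal rank loss $1-1/r$;*
- *the discounted gain loss $1-1/\log_2(1+r)$.*

*Proof.* By Theorem 2, it suffices to draw the sublists independently, in such a way that a sublist meets any given $r-1$ entries with probability $\varphi(r)$.

For the first loss, keep one uniformly chosen entry. For the other two, draw a number $p$ and keep each entry independently with probability $p$. The required condition is $1-\varphi(r)=\mathbb E(1-p)^{r-1}$. A uniform $p$ gives $1/r$. Moreover,

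$$\frac1{\log_2(1+r)}=\ln2\int_0^\infty\!\!\int_0^\infty\frac{\tau^{\beta-1}e^{-2\tau}}{\Gamma(\beta)}\,(e^{-\tau})^{r-1}\,d\tau\,d\beta.$$

This has the required form with $1-p=e^{-\tau}$. Taking $r=1$ shows that the mixing measure has mass one. ∎

The same device applies beyond classification. Let $\ell(w,z)\in[0,1]$ be any loss whose sublevel sets in $w\in\mathbb R^d$ are closed and convex. For $\tau$ uniform on $[0,1]$, the constraint $\{w:\ell(w,z)\le\tau\}$ is violated with probability $\ell(w,z)$. By Theorem 2, every such quasi-convex problem is learnable at the rate (1), without a Lipschitz condition or a bound on $\|w\|$.

### 4.2 The Cost of a Sharp Cutoff

The set of vectors that place the correct class among the first $k$ is in general not convex. The next lemma shows that this has a statistical cost.

**Lemma 5.** *Let $d\ge2$, let $r,h\ge1$ be integers, and let $N=2\lceil r/h\rceil$ and $K\ge3(r+h)$. There is a feature map for which every learner that returns a weight vector has, under some distribution,*

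$$\mathbb E\,L_\varphi(\hat w)-L_\varphi^*\ge c\,\big(\varphi(r+h)-\varphi(r)\big)\min\Big\{1,\sqrt{d\ln N/m}\Big\}.$$

*Proof.* We first encode a word $\xi\in\{0,1\}^N$ as a list of $K-1$ vectors of the plane.

- For each ascent $(\xi_i,\xi_{i+1})=(0,1)$, take $h$ copies of $(i+\frac12,-1)$.
- For each descent $(\xi_i,\xi_{i+1})=(1,0)$, take $h$ copies of $(-i-\frac12,1)$.
- If there are $D$ descents, take $r-1-h(D-\xi_1)$ zero vectors. This number is nonnegative, since $D-\xi_1\le N/2-1=\lfloor(r-1)/h\rfloor$.
- Complete the list with copies of $(1,0)$. At most $r-1+hN/2\le2(r-1)+h$ vectors were used before, so there are at least $r+h$ copies.

Cut the real line at $\frac32,\frac52,\dots,N-\frac12$ into $N$ cells. If $w_1>0$ and $w_2/w_1$ is interior to cell $i$, the rank is $r+h\xi_i$. Indeed, this holds in the first cell, and crossing a cut changes the rank by $h(\xi_{i+1}-\xi_i)$. On a cut, the rank is the larger of the two adjacent values. If $w_1\le0$, it exceeds $r+h$. Every $w$ can thus be assigned a cell $i(w)$, not depending on $\xi$, such that its rank is at least $r+h\xi_{i(w)}$. Equality holds for $w=(1,i)$.

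Let $B=\lfloor d/2\rfloor$. An input is a pair $x=(\beta,\xi)$ with $\beta\in\{1,\dots,B\}$, and its class is $1$. Set $\Phi(x,1)=0$, and define the other values of $\Phi$ so that $T(x,1)$ is the list above, placed in the $\beta$-th pair of coordinates.

Choose hidden cells $\theta_1,\dots,\theta_B$ independently and uniformly. To draw an example, choose $\beta$ uniformly and draw the bits of $\xi$ independently. Bit $\theta_\beta$ has mean $\frac12-\gamma$ and the others have mean $\frac12$, where

$$\gamma=\min\Big\{\tfrac12,\ \tfrac15\sqrt{B\ln N/m}\Big\}.$$

The excess loss of a vector is at least $\gamma\,(\varphi(r+h)-\varphi(r))$ times the fraction of blocks $\beta$ in which its cell differs from $\theta_\beta$.

Fix $\beta$, and let $q$ be the probability that the learner's cell is $\theta_\beta$. If all bits in block $\beta$ were fair, this probability would be $1/N$. Writing $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws, the data-processing inequality gives

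$$\mathrm{kl}\big(q\,\big\|\,\tfrac1N\big)\le\frac mB\,\mathrm{kl}\big(\tfrac12-\gamma\,\big\|\,\tfrac12\big)\le\frac{4\gamma^2m}B\le0.16\ln N.$$

On the other hand, $\mathrm{kl}(\frac34\|\frac1N)\ge\frac16\ln N$. For $N=2$ the left side exceeds $0.13$, and for $N\ge4$ it exceeds $\frac34\ln N-0.57$. Hence $q<3/4$. The expected excess loss, averaged over the hidden cells, is therefore at least $\gamma\,(\varphi(r+h)-\varphi(r))/4$. ∎

**Theorem 3.** *Let $\varphi(r)=\mathbb 1_{r>k}$ be the top-$k$ loss. For every $K$ and $\Phi$, there is a learner that returns a weight vector with*

$$L_\varphi(\hat w)\le L_\varphi^*+C\sqrt{\frac{d\ln(2k)+\ln(1/\delta)}m}$$

*with probability at least $1-\delta$. Conversely, for $d\ge2$ and every $K\ge3(k+1)$, there is a feature map for which every such learner has worst-case expected excess loss at least $c\min\{1,\sqrt{d\ln(2k)/m}\}$.*

*Proof.* For the upper bound, give each example the tolerance $k-1$, return a candidate with the fewest failures, and apply (8). The bound is trivial if $\alpha>1$. The lower bound is Lemma 5 with $r=k$ and $h=1$. ∎

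### 4.3 Arbitrary Losses of the Rank

The two sides of Theorem 3 extend to a characterization. Define the *steepness* of $\varphi$ at accuracy $\varepsilon$ by

$$s_\varphi(\varepsilon)=\max\big\{\lceil r/h\rceil:\ r,h\ge1,\ \varphi(r+h)-\varphi(r)>\varepsilon\big\},$$

with the value $1$ if there is no such pair. It is finite because $\varphi$ converges. It is large when a small relative change of rank can change the loss by more than $\varepsilon$.

Let $\mathcal R_\varphi(m,d)$ be the minimax expected excess loss of possibly randomized learners that return a weight vector, in the worst case over $K$ and $\Phi$.

**Theorem 4.** *Let $d\ge2$, let $0<\varepsilon\le1/2$ with $\varepsilon<\sup\varphi$, and put $s=s_\varphi(\varepsilon)$. Then*

$$c\,\varepsilon\min\Big\{1,\sqrt{\frac{d\ln(2s)}m}\Big\}\le\mathcal R_\varphi(m,d)\le4\varepsilon+C\sqrt{\frac{d\ln\big(2s\ln(e/\varepsilon)\big)}m}.$$

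*Consequently, for any family of losses, $\sup_\varphi\mathcal R_\varphi(m,d)\to0$ as $m\to\infty$ if and only if $\sup_\varphi s_\varphi(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*Proof.* The lower bound is Lemma 5 for a pair $(r,h)$ that attains $s$.

For the upper bound, let $\eta=1/(3s)$ and $k=\lceil36s^2\ln(1/\varepsilon)\rceil$. For each example, draw an independent threshold $H\in\{1,2,\dots,\infty\}$ with $\mathbb P(H<r)=\varphi(r)$, and form a bundle as follows.

- If $H\le k$, keep all constraints, with tolerance $H-1$.
- If $k<H<\infty$, keep each constraint independently with probability $k/H$, with tolerance $k-1$.
- If $H=\infty$, keep none.

Let $\tilde\varphi(r)$ be the probability of failure when $v=r-1$ of the original constraints are violated. We show that $|\tilde\varphi-\varphi|\le2\varepsilon$.

Failure coincides with the event $H\le v$ unless $k<H<\infty$. In that case, if $H\ge(1+\eta)v$ or $H\le(1-\eta)v$, Chernoff's bounds show that the two events differ with conditional probability at most $e^{-\eta^2k/4}\le\varepsilon$. Since $\lfloor\eta v\rfloor<r/s$, the definition of $s$ gives

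$$\tilde\varphi(r)-\varphi(r)\le\varepsilon+\varphi(r+\lfloor\eta v\rfloor)-\varphi(r)\le2\varepsilon.$$

In the other direction, $\varphi(r)\le\tilde\varphi(r)$ if $v\le k$. If $v>k$, then $\eta v\ge8$. So $h=\lceil\eta v\rceil$ satisfies $h\le3v/(8s)$ and $(r-h)/h>s$, and

$$\varphi(r)-\tilde\varphi(r)\le\varepsilon+\varphi(r)-\varphi(r-h)\le2\varepsilon.$$

Now return a candidate with the fewest failures. Integrating (8) over $\delta$ bounds its expected excess loss for $\tilde\varphi$ by $C\sqrt{d\ln(ek)/m}$. Passing to $\varphi$ costs at most $4\varepsilon$, and $\ln(ek)\le C\ln(2s\ln(e/\varepsilon))$.

The last assertion follows from the two bounds, together with the fact that $\mathcal R_\varphi\le\varepsilon$ whenever $\sup\varphi\le\varepsilon$. ∎

## 5 Conclusion

With $d$ joint features, one weight vector can be learned for any number of classes at the optimal rate of binary classification, with or without noise. This confirms, for the classification error itself, the premise on which the reduction of [15] is built. The same guarantee holds for the mean rank, the reciprocal rank and the discounted gain. A hard cutoff at rank $k$ multiplies the sample size of single-vector learners by a factor of order $\ln(2k)$, and steepness characterizes the losses for which this cost stays bounded. The constants have not been optimized, and the analysis does not cover feature maps computed from the training examples themselves.
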